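# Beyond Decomposability: A Short Proof of the Error Bound for Differential Network Estimation with Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

KDiffNet (Sekhon, Wang and Qi, 2022) estimates the difference between two Gaussian graphical models with the help of prior edge weights and node groups. Its main theorem bounds the Frobenius error by $4\max(\sqrt{s_E},\epsilon\sqrt{s_G})\lambda$, through the theory of decomposable norms. We give a short proof that uses no lemmas: shrink the false edges in one group, see which constraint breaks, and expand a square. The argument allows arbitrary positive weights and gives the exact worst-case error in every group. Under the weight normalization implicit in the original proof, it lowers the constant from $4$ to $2\sqrt2$. It also avoids the decomposability step of that proof, which fails in general.

## 1 INTRODUCTION

Studies in genomics and neuroimaging often ask how a dependency network changes between two conditions. Samples are scarce, but the investigator may know which edges are plausible and which variables act together. The KDiffNet estimator of Sekhon et al. (2022), whose paper we call *the source*, uses both kinds of knowledge. It writes the change as a sum of two matrices and penalizes one by a weighted $\ell_1$ norm and the other by a group norm.

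The source's main result, its Theorem 2.1, is a deterministic error bound. The proof argues that the combined penalty is a decomposable norm and computes its dual. It then derives a cone inequality, applies Hölder's inequality, and evaluates a subspace compatibility constant. However, the penalty need not be decomposable when a true edge lies inside an inactive group. The estimate can then contain false edges, so the familiar argument for soft-thresholding does not apply either.

This paper bounds the error directly from the two constraints of the estimator. Our contributions are the following.

- **Short:** The proof (Section A.1) uses one perturbation of the optimal point and one expansion of a square. It needs no duality, decomposability, cone inequality, compatibility constant or incoherence condition.
- **Exact:** The bound is attained for every choice of weights, groups and support (Section 3.1).
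- **Self-contained:** The convergence rate follows with one standard chi-square tail bound as the only outside result (Section A.2).

Read literally, the printed theorem is false: one hypothesis has a misprint, and a normalization of the weights is left unstated. We prove it with the conventions that its own proof uses. The printed convergence rate also needs corrections. Section 2.3 lists these points, and Sections 3.3 and B give counterexamples.

## 2 METHOD: SHRINKING FALSE EDGES

### 2.1 Basics and Notation

We observe $n_c$ independent samples from $N_p(\mu_c,\Sigma_c^*)$ and $n_d$ from $N_p(\mu_d,\Sigma_d^*)$. The target is $\Delta^*=\Omega_d^*-\Omega_c^*$, the difference of the two precision matrices.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $|||\cdot|||_\infty$ for the largest absolute row sum. For a set $S$ of entries, $M_S$ is the matrix $M$ with all entries outside $S$ set to zero.

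Edge knowledge is a matrix $W$ of positive weights. Group knowledge is a partition $\mathcal G$ of the $p^2$ entries into *blocks*. Each node group $g$ gives the block $g\times g$, and the remaining entries are singleton blocks. The node groups are disjoint, as the source's formula for the dual norm requires.

### 2.2 The kEV Norm based Elementary Estimator

Fix $\epsilon>0$, $\lambda\ge0$ and an initial estimate $B$. KDiffNet returns $\hat\Delta=\hat\Delta_e+\hat\Delta_g$, where $(\hat\Delta_e,\hat\Delta_g)$ minimizes

$$
\sum_{i,j}W_{ij}\,|(\Delta_e)_{ij}|+\epsilon\sum_{b\in\mathcal G}\|(\Delta_g)_b\| \tag{1}
$$

subject to the following constraints on $\Delta=\Delta_e+\Delta_g$:

$$
|\Delta_{ij}-B_{ij}|\le\lambda W_{ij}\quad\text{for all } i,j, \tag{E}
$$

$$
\|(\Delta-B)_b\|\le\epsilon\lambda\quad\text{for all } b\in\mathcal G. \tag{G}
$$

The *kEV norm* $\mathcal R(\Delta)$ is the least value of (1) over all splittings of $\Delta$. The source abbreviates (E) and (G) as $\mathcal R^*(\Delta-B)\le\lambda$, where

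$$
\mathcal R^*(M)=\max\Big(\max_{i,j}|M_{ij}|/W_{ij},\ \max_b\|M_b\|/\epsilon\Big).
$$

We use $\mathcal R^*$ only as this abbreviation.

Theorem 2.1 allows any $B$. Corollary 2.2 uses the source's choice

$$
B=[T_v(\hat\Sigma_d)]^{-1}-[T_v(\hat\Sigma_c)]^{-1}. \tag{2}
$$

Here $\hat\Sigma_c,\hat\Sigma_d$ are the unbiased sample covariances. The map $T_v$ adds $v$ to the diagonal and soft-thresholds the other entries at level $v$.

### 2.3 Analysis of Error Bounds

We use two conditions.

**(EV-Sparsity):** $\Delta^*=\Delta_e^*+\Delta_g^*$, where $\Delta_e^*$ is supported on a set $S_E$ of $s_E$ entries and $\Delta_g^*$ is nonzero on at most $s_G$ blocks.

**(W-Scale):** $\|W_{S_E}\|\le\sqrt{s_E}$. This holds, for example, if the weights on $S_E$ are at most $1$.

**Theorem 2.1.** *Suppose $\lambda\ge\mathcal R^*(B-\Delta^*)$, and let $A$ be the support of $\Delta^*$. Every optimal point $\hat\Delta$ satisfies*

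$$
\|(\hat\Delta-\Delta^*)_b\|\le2\lambda\min\big(\epsilon,\|W_{b\cap A}\|\big)\quad\text{for every block } b. \tag{3}
$$

*Under (EV-Sparsity), it follows that*

$$
\|\hat\Delta-\Delta^*\|\le2\lambda\sqrt{\|W_{S_E}\|^2+\epsilon^2s_G}. \tag{4}
$$

*If (W-Scale) also holds, then*

$$
\|\hat\Delta-\Delta^*\|\le2\sqrt2\,\max(\sqrt{s_E},\epsilon\sqrt{s_G})\,\lambda\le4\max(\sqrt{s_E},\epsilon\sqrt{s_G})\,\lambda. \tag{5}
$$

The proof is in Section A.1. The idea is that a false edge can survive only if (G) prevents us from shrinking it. On such a block, $\hat\Delta$ is at least as far from $B$ as $\Delta^*$ is. Expanding this comparison charges the whole error of the block to its true edges.

**Relation to the printed theorem.** The last bound in (5) is the source's Theorem 2.1. Three points of reading are involved.

1. The source prints the hypothesis as $\lambda\ge\mathcal R^*(\hat\Delta-\Delta^*)$. The general theorem that it invokes (its Appendix G.1) has the initial estimate in place of $\hat\Delta$, as we do.
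2. Its Appendix G.2 takes the compatibility constant of the weighted $\ell_1$ norm on $S_E$ to be $\sqrt{s_E}$. By Cauchy–Schwarz that constant equals $\|W_{S_E}\|$, so the source assumes (W-Scale) implicitly. Bounds (3) and (4) do not need it.
3. The source counts the active groups as $\sqrt{s_G}$ in one place and as $s_G$ in another. Our condition covers both. We do not need its assumption that the two components have disjoint supports.

For the convergence rate, we use the source's conditions on each pair $(\Sigma,\Omega)=(\Sigma_c^*,\Omega_c^*),(\Sigma_d^*,\Omega_d^*)$.

**(C-MinInf-$\Sigma$):** $|||\Omega|||_\infty\le w^*\kappa_1$, where $w^*$ stands for the source's constant $\max(W^{c*}_{E_{\min}},W^{d*}_{E_{\min}})$.

**(C-Sparse-$\Sigma$):** $\max_i\sum_j|\Sigma_{ij}|^q\le c_0$ for some $0\le q<1$, with $0^0=0$. Also $\|\Sigma x\|_\infty\ge\kappa_2\|x\|_\infty$ for all vectors $x$, where $\kappa_2>0$.

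Let $n=\min(n_c,n_d)$ and $W_{\min}=\min_{i,j}W_{ij}$. Let $\sigma$ be the largest diagonal entry of $\Sigma_c^*$ and $\Sigma_d^*$, and let $m$ be the largest number of entries in a block.

**Corollary 2.2.** *Assume the four conditions above. Let $p\ge2$, $\tau>2$ and $a\ge4\sigma\sqrt\tau$, and set*

$$
v=a\sqrt{\frac{\log p}{n}},\qquad
\Gamma=\frac{32\kappa_1w^*}{\min(W_{\min},\epsilon/\sqrt m)},\qquad
\lambda=\frac{\Gamma v}{4\kappa_2}.
$$

*Suppose $n/\log p$ is large enough that $v<\sigma$ and $2v+c_0(2v)^{1-q}\le\kappa_2/2$. Then, with probability at least $1-4p^{2-\tau}$, the matrix (2) is well defined and*

$$
\|\hat\Delta-\Delta^*\|\le\frac{\Gamma a\max(\sqrt{s_E},\epsilon\sqrt{s_G})}{\kappa_2}\sqrt{\frac{\log p}{n}}.
$$

The proof is in Section A.2. This is the source's Corollary 2.2 with three corrections.

- Its formula for $\lambda$ has an extra factor $\kappa_1$, which does not match its own error bound.
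- Its $\Gamma$ omits $\epsilon/\sqrt m$, because its proof checks (E) but not (G). The two values agree when $\epsilon\ge\sqrt m\,W_{\min}$.
- It states a failure probability of $2C_1e^{-C_2p\log p}$, although its proof gives one of order $p^{2-\tau}$.

Section B shows that $\lambda$ must depend on $\epsilon$ and that the printed probability cannot hold with constants independent of $p$.

### 2.4 Connecting to Relevant Studies

We know of no proof of the KDiffNet bound other than the source's. Three lines of work are close to ours.

**Decomposable norms:** The source follows the framework of Negahban et al. (2012), as adapted to elementary estimators by Yang et al. (2014a). The latter also treat sums of structured components, under a structural incoherence condition. Wang et al. (2017, Theorem 5.3) state the two-component version, with constant $8$. That condition asks certain products of projections to be small. For the coordinate subspaces here, those products typically have norm one.

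**Shrinkage:** Under bounded noise, soft-thresholding vanishes off the true support and errs by at most $2\lambda$ on it. This argument appears in Donoho (1995), and Yang et al. (2014b) use it for graphical models. It is the closest precedent for our proof and corresponds to our case $D_Z=0$. Expanding a comparison of two squared distances is also standard, from the "basic inequality" of least squares. What we add is the observation that a surviving false edge supplies such a comparison, with a cross term of the right sign.

**Non-decomposable norms:** The kEV norm is a latent group Lasso norm (Obozinski et al., 2011). Zhang and Zhang (2012, Section 6.3) analyze regression with such a sparse-plus-group penalty through dual certificates. Chatterjee et al. (2014) treat Dantzig selectors with an arbitrary norm, in terms of a compatibility constant over the error cone that must then be bounded separately.

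The proof of Corollary 2.2 follows Bickel and Levina (2008), Rothman et al. (2009), Yang et al. (2014b) and Wang et al. (2018). We claim no new idea in it.

## 3 EXAMPLES

### 3.1 Example 1: The Bound Is Attained

Fix $W$, $\mathcal G$, $\epsilon$, $\lambda>0$ and a set $A$ of entries. Define $V$ by letting $V_b$ be the nonnegative multiple of $W_{b\cap A}$ with norm $\min(\epsilon,\|W_{b\cap A}\|)$. Then $\mathcal R^*(V)\le1$.

Take $B=\lambda V$ and $\Delta^*=2\lambda V$. Both $\Delta^*$ and $0$ are feasible, so $\hat\Delta=0$, and (3) is an equality on every block. Thus (3) implies every Frobenius bound that depends only on $W,\mathcal G,\epsilon,\lambda,A$ and is valid whenever $\Delta^*$ is feasible.

### 3.2 Example 2: The Two Standard Arguments Fail

Take $p=2$, one block containing all four entries, $W\equiv1$ and $\epsilon=\lambda=1$. Then $\mathcal R$ and $\mathcal R^*$ both equal the Frobenius norm. Let $\Delta^*=\Delta_e^*=\operatorname{diag}(3,0)$.

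Decomposability along the support would require

$$
\mathcal R(\operatorname{diag}(1,1))=\mathcal R(\operatorname{diag}(1,0))+\mathcal R(\operatorname{diag}(0,1)),
$$

that is, $\sqrt2=2$. Also, for $B=\operatorname{diag}(3,1)$ the matrix $\Delta^*$ is feasible, yet $\hat\Delta=(1-10^{-1/2})B$ is nonzero outside the true support.

### 3.3 Example 3: The Conventions Are Needed

**The hypothesis on $\lambda$.** Take $p=1$, $W=\epsilon=\lambda=1$, $\Delta^*=0$ and $B=2$. Then $\hat\Delta=1$. The printed hypothesis $\lambda\ge\mathcal R^*(\hat\Delta-\Delta^*)$ holds, but the claimed error bound is $0$.

**The scale of the weights.** Take $p=1$, $W=\epsilon=5$, $\lambda=1$ and $B=\Delta^*=\Delta_e^*=5$. Then $\hat\Delta=0$, and both versions of the hypothesis hold. The error is $5$, while the printed bound is $4$.

**Disjoint groups.** Take the $k$ overlapping node groups $\{1,j\}$, $2\le j\le k+1$, and read the group constraint as a bound on the dual of the group norm. Let $\epsilon=\lambda=1$ and $W\equiv k$. Let $B=\Delta^*=\Delta_g^*$ have the single nonzero entry $k$ at $(1,1)$, so that $s_E=0$ and $s_G=k$.

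Every matrix $M$ has group norm at least $k|M_{11}|$, so the dual group norm of $B$ is at most $1$. Hence $\hat\Delta=0$. The error $k$ exceeds $4\sqrt k$ once $k>16$.

## 4 CONCLUSIONS

The KDiffNet error bound follows from shrinking the false edges in one block, and this argument gives the exact worst-case error. It uses the objective only through the fact that shrinking lowers it. The same bound therefore holds for any other penalty with that property under the constraints (E) and (G).

## A THEORETICAL ANALYSIS OF ERROR BOUNDS

### A.1 Proof of Theorem 2.1

Put $D=\hat\Delta-\Delta^*$ and $U=\hat\Delta-B$. Both $\hat\Delta$ and $\Delta^*$ satisfy (E) and (G), so

$$
|U_{ij}|\le\lambda W_{ij},\qquad|D_{ij}|\le2\lambda W_{ij},\qquad\|D_b\|\le2\epsilon\lambda.
$$

Fix a block $b$ and split it into $S=b\cap A$ and $Z=b\setminus A$. For (3), it remains to show $\|D_b\|\le2\lambda\|W_S\|$. This is immediate if $D_Z=0$, so suppose that $D_Z=\hat\Delta_Z\ne0$.

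For $0<t<1$, multiply the entries in $Z$ of both $\hat\Delta_e$ and $\hat\Delta_g$ by $1-t$. This strictly lowers (1) and changes no other block. It preserves (E), because each changed entry moves from $\hat\Delta_{ij}$ toward $\Delta^*_{ij}=0$, and both values satisfy (E). By optimality, it must violate (G) on $b$:

$$
\|U_b-tD_Z\|>\epsilon\lambda\ge\|U_b\|.
$$

Squaring gives $2\langle U,D_Z\rangle<t\|D_Z\|^2$. Letting $t\to0$ in these inequalities, we obtain

$$
\langle U,D_Z\rangle\le0\qquad\text{and}\qquad\|U_b\|=\epsilon\lambda.
$$

Since $U-D=\Delta^*-B$, we have $\|U_b-D_b\|\le\epsilon\lambda=\|U_b\|$. Expanding the square,

$$
\|D_b\|^2\le2\langle U,D_b\rangle\le2\langle U,D_S\rangle\le4\lambda^2\|W_S\|^2.
$$

This proves (3).

To get (4), sum the squares in (3). Use the bound $2\lambda\epsilon$ on the at most $s_G$ blocks where $\Delta_g^*\ne0$, and use $b\cap A\subseteq b\cap S_E$ on the others. Under (W-Scale), the quantity under the root in (4) is at most $2\max(s_E,\epsilon^2s_G)$, which gives (5). $\square$

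### A.2 Proof of Corollary 2.2

By Theorem 2.1, it suffices to show that $\Delta^*$ is feasible with the stated probability. Let $\Sigma,\Omega,\hat\Sigma$ refer to either sample, and let $N\ge n$ be its size.

**Step 1: the sample covariance.** We use the bound

$$
\mathbb P\big(|\chi_k^2/k-1|\ge t\big)\le2e^{-kt^2/8}\qquad(0<t<1)
$$

(Wainwright, 2019, Example 2.11). For fixed $x\ne0$, the ratio $x^\top\hat\Sigma x/x^\top\Sigma x$ has the law of $\chi^2_{N-1}/(N-1)$. Take $t=v/\sigma$. The assumptions force $n\ge2$, so $(N-1)t^2/8\ge nt^2/16\ge\tau\log p$.

Apply the tail bound in both samples to the $p^2$ vectors $e_i$ and $e_i\pm e_j$ with $i<j$. With probability at least $1-4p^{2-\tau}$, all of them satisfy $|x^\top(\hat\Sigma-\Sigma)x|\le t\,x^\top\Sigma x$. By polarization, both samples then satisfy

$$
|\hat\Sigma_{ij}-\Sigma_{ij}|\le\tfrac t2(\Sigma_{ii}+\Sigma_{jj})\le v\quad\text{for all } i,j. \tag{6}
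$$

**Step 2: thresholding.** Assume (6), and put $H=T_v(\hat\Sigma)$ and $F=H-\Sigma$. Every entry of $F$ is at most $2v$ in absolute value.

For $i\ne j$, $H_{ij}$ is the point of $[\hat\Sigma_{ij}-v,\hat\Sigma_{ij}+v]$ nearest to $0$. That interval contains $\Sigma_{ij}$, so $H_{ij}$ lies between $0$ and $\Sigma_{ij}$. Hence

$$
|F_{ij}|\le\min(2v,|\Sigma_{ij}|)\le(2v)^{1-q}|\Sigma_{ij}|^q.
$$

Summing along a row gives $|||F|||_\infty\le2v+c_0(2v)^{1-q}\le\kappa_2/2$. Therefore $\|Hx\|_\infty\ge(\kappa_2/2)\|x\|_\infty$ for all $x$. So $H$ is invertible and $|||H^{-1}|||_\infty\le2/\kappa_2$.

**Step 3: inversion.** We have $H^{-1}-\Omega=-H^{-1}F\Omega$. Since $\Omega$ is symmetric, each entry of this matrix is at most $(2/\kappa_2)(2v)(w^*\kappa_1)$ in absolute value. Adding the bounds for the two samples,

$$
|B_{ij}-\Delta^*_{ij}|\le\frac{8w^*\kappa_1v}{\kappa_2}=\lambda\min(W_{\min},\epsilon/\sqrt m).
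$$

Thus $\Delta^*$ satisfies (E) and (G), and (5) gives the result. $\square$

## B WHY THE PRINTED COROLLARY NEEDS CORRECTION

Take zero means, $\Sigma_c^*=\Sigma_d^*=I$, $n_c=n_d=p-1$, $W\equiv1$ and singleton blocks. Fix $a$ as in Corollary 2.2 and let $p$ be large. Since $\Delta^*=0$, the claimed error is zero. This requires $0$ to be feasible, and in particular $|B_{11}|\le\lambda\min(1,\epsilon)$.

Let $\mathcal E$ be the event (6), which has probability at least $1/2$. On $\mathcal E$ both thresholded matrices are diagonal, so

$$
B_{11}=\big((\hat\Sigma_d)_{11}+v\big)^{-1}-\big((\hat\Sigma_c)_{11}+v\big)^{-1}.
$$

**Dependence on $\epsilon$.** This quantity is almost surely nonzero. If $\lambda$ does not depend on $\epsilon$, the probability that $\mathcal E$ occurs and the claim holds therefore tends to $0$ as $\epsilon\to0$.

**The failure probability.** Set $\epsilon=1$. Let $\mathcal E'$ be the image of $\mathcal E$ under the map that halves the first coordinate of every observation in sample $d$. This map has Jacobian $2^{-(p-1)}$ and does not decrease the Gaussian density, so $\mathbb P(\mathcal E')\ge2^{-p}$.

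On $\mathcal E'$ the thresholded matrices are still diagonal, and $B_{11}\to3$ uniformly as $p\to\infty$, while $\lambda\to0$. Hence the claim fails with probability at least $2^{-p}$ for large $p$. This eventually exceeds $2C_1e^{-C_2p\log p}$ for any fixed $C_1,C_2>0$.
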